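# How Much Can Filtering Provably Help Out-of-Distribution Detection?

Claude

*Autonomous unpublished manuscript*

## Abstract

The SAL framework of Du et al. (2024) filters candidate outliers from unlabeled wild data and then trains an out-of-distribution (OOD) detector on them. We determine what the first stage can contribute. For every filtering score, we find the minimax risk of realizable OOD detection up to a universal constant, logarithms included. Let $L$ be the error of the best detector based on the score alone, and let $\pi$ be the outlier fraction. Compared with the better of using the score alone and ignoring it, the largest possible gain is a factor of order
$$1+\frac{\log(1/L)}{\log\big((2+\log(1/L))/\pi\big)}.$$
This is a constant whenever $L\ge\pi$. The lower bound holds for linear classes, even against learners that know the score's ROC curve. An agnostic version holds up to a logarithm. We also find the exact worst-case recall of SAL's filter: with $k$ singular vectors and normalized gradient discrepancy $\rho\le1/2$, it is $\min\{\rho,k\rho^2\}$. This corrects the published guarantee that the recall tends to one.

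## 1 Introduction

A deployed model receives unlabeled inputs, a fraction $\pi$ of which are OOD. Du et al. (2024) use this wild data in two stages. Their method SAL (Separate And Learn) flags wild points whose loss gradients have a large projection on a top singular vector. It then trains a detector to tell the flagged points from in-distribution (ID) data. Medix (Abbas et al., 2026) keeps this design and changes the filter.

The second stage is meant to be more accurate than the first. SAL's analysis does not show this, because its bound for the detector contains its bounds for the filter as additive terms. One might still expect a large benefit. A filter that keeps all outliers and a fraction $\pi$ of the inliers raises the outlier share from $\pi$ to about one half. This raises the question:

> *How much better can separating and learning be than doing only one of the two?*

**Algorithmic contribution.** We give a learner that is minimax optimal for every filter and every pair of sample sizes. It returns the union of two constrained empirical maximizers (Section 3).

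**Theoretical significance.** Theorem 2 gives the minimax risk as a function of the filter's whole ROC curve. Below the filter's own error, the filter changes only the argument of a logarithm. Theorem 3 computes the largest resulting gain, which for the filter described above is a constant. Theorem 4 treats the agnostic case. Even without a filter, Theorem 2 closes the logarithmic gap between the bounds of Liu et al. (2002) and Mansouri & Ben-David (2025) for worst-case VC classes.

**Explicit examples.** A logistic regression example shows that the outlier bound in Theorems 1 and 2 of Du et al. (2024) is false as stated, and Theorem 1 gives its sharp replacement. A planted-line example gives the lower bounds for learning.

## 2 Problem Setup

**Data.** Let $P$ and $Q$ be the ID and OOD distributions on $\mathcal X$. The wild distribution is $U=(1-\pi)P+\pi Q$, with $0<\pi\le1/2$. The learner receives $n$ points from $P$ with their class labels and $m$ points from $U$, all independent. Put
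$$N=\min\{n,m\},\qquad \phi=\log(1+n/N)\ge\log2 .$$
The symbols $c,C,\lesssim,\asymp$ involve only universal constants. We make the usual measurability assumptions.

**Detectors.** A detector is a map $f:\mathcal X\to[0,1]$, where $1$ means OOD. We identify sets with indicators. The risk is $R(f)=Pf+Q(1-f)$, the population version of SAL's 0/1 objective.

**Filters.** A filter is a statistic $Z:\mathcal X\to\mathcal Z$, such as a pretrained score or an entire gradient vector. Its laws under $P$ and $Q$ are $P_Z$ and $Q_Z$. For an event $A$ determined by $Z$, define
$$a(A)=P(A),\qquad\psi(A)=Q(A^c),\qquad L=\min_A\,[a(A)+\psi(A)].$$
Thus $L$ is the risk of the best detector that uses $Z$ alone. Any further filter fitted to the two samples counts as part of the learner.

**Learning goal.** Fix $(P_Z,Q_Z)$, $D\ge16$ and $\kappa\ge0$. Define
$$\mathfrak M_Z(\kappa)=\sup_{\mathcal X,Z,\mathcal F}\ \inf_{\hat f}\ \sup_{P,Q}\ \Big[\mathbb E R(\hat f)-\min_{\mathcal F}R\Big].$$
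Here $\mathcal F$ is a class of sets of VC dimension at most $D$. The pair $(P,Q)$ has the given $Z$-laws and satisfies $\min_{\mathcal F}R\le\kappa$. The learner knows $Z,\mathcal F,P_Z,Q_Z,\pi,\kappa$ and may output any detector.

We write $\mathfrak M_Z=\mathfrak M_Z(0)$, and $\mathfrak M_\varnothing$ for its value when $Z$ is constant. Our upper bounds ignore the class labels. Our lower bounds allow labels generated from $Z$ by any fixed rule.

**SAL's hypotheses.** The ID loss is nonnegative and $\beta$-smooth, the parameter set is bounded, and the optimal ID risk is $R^*_{\rm in}$. Wild gradients use the predicted label, which minimizes the loss. The $(\gamma,\zeta)$-discrepancy condition, with $\gamma>R^*_{\rm in}$, concerns every parameter of ID risk at most $\gamma$. At each such parameter, the mean predicted-label gradients under $P$ and $U$ must be more than $\zeta$ apart.

## 3 Proposed Methodology

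### 3.1 Separating with $k$ singular vectors

Let $g_i$ be the gradient of wild point $i$ at the ID empirical risk minimizer, minus the mean ID training gradient. Let $\Pi$ project onto a top-$k$ eigenspace of $\sum_i g_ig_i^\top$. Point $i$ is flagged if $\|\Pi g_i\|^2>T$. SAL uses $k=1$ and tests larger $k$ in its appendix. The *recall* is the fraction of wild outliers that are flagged.

### 3.2 Learning with a union of two detectors

Given a candidate region $A$, the learner proceeds as follows.

1. Let $\mathcal V$ consist of the sets $f\cap A$, $f\in\mathcal F$, that contain no ID training point.
2. Take two disjoint wild subsamples of size $N'=\lfloor N/2\rfloor$. For $i=1,2$, choose $B_i\in\mathcal V$ containing the most points of subsample $i$, using the same tie-breaking rule.
3. Output $B_1\cup B_2$.

With $A=\mathcal X$, this learner uses no filter and has no tuning parameter.

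## 4 Theoretical Analysis

The hard instances are described in Section 5. Proofs are in Appendices A and B.

### 4.1 Analysis on Separability

Let $G$ bound $\|g_i\|$ on the wild outliers, and let $m_{\rm out}\ge1$ be their number. Define
$$\hat\rho=\frac{\|\sum_{\rm outliers}g_i\|}{G\,m_{\rm out}},\qquad E_{\rm in}=\frac{\sum_{\rm inliers}\|g_i\|^2}{G^2m_{\rm out}},\qquad t=\frac T{G^2},\qquad\sigma=\frac{8\beta R^*_{\rm in}}{G^2}.$$

> **Theorem 1.** (a) On every sample, with $\rho'=(\hat\rho-\sqrt t)_+$, the recall is at least $\min\{\rho',k\rho'^2\}-t-E_{\rm in}$.
>
> (b) Fix $k$, $\pi$, $0<\rho\le1/2$ and $\epsilon>0$. There is a logistic regression instance satisfying SAL's hypotheses with
> $$\zeta=\pi\rho G,\qquad \sigma<\epsilon,\qquad \zeta\ge2.011\sqrt{8\beta R^*_{\rm in}}+1.011\sqrt\pi,$$
> for which, with probability tending to one as $m\to\infty$, every $T>0$ gives recall at most $\min\{\rho,k\rho^2\}+\epsilon$.

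**Implications of Theorem 1.** The two parts match. Put $\rho=\zeta/(\pi G)$ and let $n,m\to\infty$. Lemma 7 of Du et al. (2024) bounds the inlier average of $\|g_i\|^2$ by $8\beta R^*_{\rm in}+o(1)$ in probability. Together with the discrepancy condition, this gives
$$E_{\rm in}\le\sigma/\pi+o(1),\qquad \hat\rho\ge\rho-\sqrt\sigma-o(1).$$
Take $t=\sqrt\sigma$ and let $\sigma\to0$. The fraction of flagged inliers vanishes, and the worst-case recall tends to $\min\{\rho,k\rho^2\}$. So $\lceil1/\rho\rceil$ singular vectors are necessary and sufficient to guarantee recall $\rho$.

Under the last inequality in (b), Theorems 1 and 2 of Du et al. assert that the recall tends to one. With $k=1$ and $\rho=0.1$, it can be about $1\%$. The error is in Step 4 of the proof of their Theorem 1, where the score is divided by its upper bound $M'$ but its mean is not. Their inlier bound is unaffected.

### 4.2 Analysis on Learnability

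Our main result applies to every filter. Define
$$r(a)=\frac D{\pi N}\left(1+\frac{\log(e+aN/D)}{\log(1+n/N)}\right).$$

> **Theorem 2.** For all $P_Z,Q_Z,n,m$, all $\pi\le 1/2$ and all $D\ge16$,
> $$\mathfrak M_Z\asymp\min\Big\{L,\ \inf_A\big[\psi(A)+r(a(A))\big]\Big\}.$$
> In particular, $\mathfrak M_\varnothing\asymp\min\{1,r(1)\}$. The lower bound holds with $\mathcal X=\mathcal Z\times\mathbb R^D$ and $\mathcal F$ the homogeneous halfspaces of $\mathbb R^D$.

Separating alone has risk $L$, and learning alone has risk $\mathfrak M_\varnothing$. The gain from combining them is
$$\Gamma=\min\{L,\mathfrak M_\varnothing\}/\mathfrak M_Z.$$

> **Theorem 3.** Fix $\pi$, $D$ and $L\in(0,1]$, and put $H=\log(1/L)$. Over all filters of error $L$ and all sample sizes,
> $$\sup\Gamma\asymp1+\frac H{\log((2+H)/\pi)}.$$
> Moreover, $\Gamma\lesssim1$ for every filter when $n\ge m^2$.

**Implications of Theorems 2 and 3.** A filter with $L\ge\pi$ gains at most a constant factor. On CIFAR-100 with Textures, Du et al. report filter errors $0.037$ and $0.30$ at $\pi=0.1$. The filter's binary output then has $L\approx0.34$, which lies in this range.

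SAL's hypotheses on the ID model do not improve the minimax risk when $\rho\le1/2$. The first example in Section 5.1 satisfies them and has $L\ge0.4$, even when $Z$ is the ID classifier's entire input. The hypotheses depend only on the laws of $Z$ and the label, so they hold in every hard instance of Theorem 2 built on that example. The minimax risk under these hypotheses is therefore of order $\min\{1,r(1)\}$, and it is attained with no filter.

The conclusion persists, up to a logarithm, when no detector in $\mathcal F$ is perfect.

> **Theorem 4.** Let $0\le\kappa\le L$ and $\tilde D=D\log(eN)$. Then
> $$\min\Big\{L,\ \frac1\pi\sqrt{\frac{\kappa D}N}+\frac D{\pi N}\Big\}\lesssim\mathfrak M_Z(\kappa)\lesssim\min\Big\{L,\ \frac1\pi\sqrt{\frac{\kappa\tilde D}N}+\frac{\tilde D}{\pi N}\Big\}.$$
> The second upper bound in the minimum is attained without using $Z$.

**Insights.** For $\kappa>L$, the same bounds hold with $\kappa$ replaced by $L$. The lower bound follows by monotonicity, and the upper bound by adding the best $Z$-detector to $\mathcal F$. Up to a logarithm, a filter is thus worth one extra hypothesis in the class.

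For comparison, Theorem 3 of Du et al., stated for a smooth surrogate loss with $d'$ parameters, has two bias terms. Its sampling terms are at least of order $\pi^{-1}\sqrt{d'/n}+\pi^{-2}\sqrt{d'/m}$.

## 5 Hard Instances

### 5.1 Logistic regression with prescribed gradients

Let inputs $z$ lie in $\mathbb R\times\mathbb R^{k+1}$. Use the loss $\log(1+e^{-y\langle w,z\rangle})$ with $\|w\|\le r_1$ and $r_1\ge3$. Write $\varsigma$ for the logistic sigmoid.

Inliers are $z=(y,0)$, with $y=\pm1$ uniform. Every ID sample has the unique minimizer $w^*=(r_1,0)$. At $w^*$, every inlier has gradient $(-\varsigma(-r_1),0)$, so its centered gradient is zero.

By the intermediate value theorem, some $z_0\in(0,1/r_1)$ satisfies $z_0\varsigma(-r_1z_0)=\varsigma(-r_1)$. For $g\in\mathbb R^{k+1}$, the point
$$z(g)=\big(z_0,\,-g/\varsigma(-r_1z_0)\big)$$
has predicted label $+1$ and centered gradient $(0,g)$.

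Choose $\rho_1$ slightly larger than $\rho$. We use two outlier laws, each with mean centered gradient of norm $\rho_1G$.

- **First example.** Let $Q=\rho_1\delta_{z(Ge_1)}+(1-\rho_1)P$.
- **Second example, for $k\rho<1$.** Choose $p$ slightly larger than $\rho_1^2$. Put mass $p$ on each $z(Ge_i)$, $i\le k$. Put the remaining mass on $z(bGe_{k+1})$, where $b>0$ solves $kp^2+(1-kp)^2b^2=\rho_1^2$.

### 5.2 Planted lines

For an integer $q\ge2$, let $\mu$ be uniform on the grid $\{0,\dots,q-1\}\times\{0,\dots,q^2-1\}$. A *line* is one of the $q^3$ sets
$$B=\{(u,v):v\equiv\alpha u+\alpha'\ (\mathrm{mod}\ q^2)\},\qquad0\le\alpha<q,\quad0\le\alpha'<q^2 .$$
Each line has mass $\eta=q^{-2}$, and each point lies on $q$ lines. Distinct lines share at most one point, because a nonzero product of a slope difference and a $u$-difference is smaller than $q^2$ in absolute value.

Let $\mu_B$ be uniform on $B$. For $-\eta/(1-\eta)\le t\le1$, put $\mu_B^t=(1-t)\mu+t\mu_B$. At the left endpoint this is $\mu_{B^c}$, the uniform law on the complement.

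Take $J=\lfloor(D-1)/15\rfloor\ge D/30$ copies of the grid, called *blocks*, and two extra points "in" and "out". Choose independent uniform lines $B_1,\dots,B_J$.

Let $K\ge1$. Let $\nu$ be a measure on $\mathcal Z$ of mass $\varepsilon>0$ with $\nu\le Q_Z$ and $K\nu\le P_Z$. Define
$$P=(P_Z-K\nu)\otimes\delta_{\rm in}+\frac KJ\sum_j\nu\otimes\delta_j\otimes\mu_{B_j}^{t_P},$$
$$Q=(Q_Z-\nu)\otimes\delta_{\rm out}+\frac1J\sum_j\nu\otimes\delta_j\otimes\mu_{B_j}^{t_Q}.$$
These have exactly the prescribed $Z$-laws. A block has ID mass $b_P$, wild mass $b_U$ and wild grid law $\mu_{B_j}^{t_U}$, where
$$b_P=\frac{K\varepsilon}J,\qquad b_U=\frac{((1-\pi)K+\pi)\varepsilon}J,\qquad t_U=\frac{(1-\pi)Kt_P+\pi t_Q}{(1-\pi)K+\pi}.$$

Let $f^*$ consist of "out" and the $J$ planted lines. This set is a halfspace under the following embedding. Map a point of block $j$ to its 15 monomials of degree at most four, placed in the $j$th group of coordinates. Map "in" to $e_D$ and "out" to $-e_D$.

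On the grid, $\xi=v-\alpha u-\alpha'$ lies in $(-2q^2,q^2)$. Hence the line is exactly $\{\xi^2(\xi+q^2)^2\le0\}$. It follows that $f^*=\{\langle\theta,\cdot\rangle\le0\}$ for some $\theta\in\mathbb R^D$.

## 6 Related Work

**OOD detection with wild data.** Katz-Samuels et al. (2022) train detectors on wild data by constrained optimization. Du et al. (2024) and Abbas et al. (2026) give upper bounds for particular filters. Spectral filtering of gradients goes back to Sever (Diakonikolas et al., 2019). These works do not compare the best filtered learner with the best unfiltered one. The closest negative result we know is that of Sharoni & Sabato (2023), on the worst-case limits of privileged information in supervised empirical risk minimization.

**Positive-unlabeled learning.** Blanchard et al. (2010) obtain rates of order $\pi^{-1}\sqrt{D/N}$, up to logarithms, without filtering. The upper bound in Theorem 4 is a standard localized variant of their constrained approach. In the realizable case, Liu et al. (2002) show that $O(D\log(1/\varepsilon)/\varepsilon)$ points of each kind give misclassification error $\varepsilon$. Their rule is our step 2. Mansouri & Ben-David (2025) prove lower bounds without the logarithm. At $\pi=1/2$, Theorem 2 shows that the logarithm is necessary for every learner when $n=m$, and gives the rate at which extra ID data removes it.

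**Techniques.** Our analysis of the union adapts the level-set argument of Aden-Ali et al. (2024). We also use unequal double sampling (Komlós et al., 1992), offset symmetrization (Liang et al., 2015) and the second-moment method for mixtures (Ingster & Suslina, 2003). The grid is a wrap-around version of Elekes's point-line configuration.

## 7 Conclusion

In the minimax sense, separating and learning is at most logarithmically better than choosing one of the two. In the realizable case, the gain is a constant unless the filter's error is smaller than every fixed power of $\pi$. A logarithmic gap remains in the agnostic case.

These results concern worst-case 0/1 risk and do not dispute SAL's experiments. They show that a good ROC curve cannot by itself explain a large gain. An explanation must use something more, such as computational constraints or independence of filter and features within each class, as in co-training (Blum & Mitchell, 1998).

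## Appendix A. Proofs of Main Theorems

### A.1 Proof of Theorem 1

**Part (a).** Scale so that $G=1$. Let $s$ be the recall and $s'=s+t+E_{\rm in}$. Let $\bar g$ be the outlier mean and $S=m_{\rm out}^{-1}\sum_{\rm all}g_ig_i^\top$, with $k$th eigenvalue $\lambda$. Then
$$S\succeq\bar g\bar g^\top,\qquad k\lambda\le\operatorname{tr}(\Pi S)\le s'.$$
If $\lambda=0$, then $\Pi g_i=g_i$ for all $i$. So $\hat\rho\le s+\sqrt t$, and we are done.

Otherwise write $\Pi\bar g=xu$, with $x\ge0$ and $u$ a unit vector in the range of $\Pi$. Put $y=\|\bar g-\Pi\bar g\|$ and $\alpha=u^\top Su$. Then $\lambda\le\alpha\le s'-(k-1)\lambda$. Applying Cauchy–Schwarz to the flagged outliers and the threshold to the others gives $x\le\sqrt{s\alpha}+\sqrt t$.

For $v=(x/\alpha)u+(\bar g-\Pi\bar g)/\lambda$,
$$(x^2/\alpha+y^2/\lambda)^2=\langle v,\bar g\rangle^2\le v^\top Sv\le x^2/\alpha+y^2/\lambda .$$
So $x^2/\alpha+y^2/\lambda\le1$, and $\hat\rho^2\le\lambda+x^2(1-\lambda/\alpha)$. The triangle inequality in $\mathbb R^2$ now gives
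$$\rho'^2\le\lambda+s(\alpha-\lambda)\le\lambda+s(s'-k\lambda)\le\max\{s'^2,s'/k\}.$$
The last step holds because the expression is affine in $\lambda\in[0,s'/k]$. Hence $s'\ge\min\{\rho',k\rho'^2\}$.

**Part (b).** Use the first example of Section 5.1 if $k\rho\ge1$, and the second otherwise.

In the first example, the fraction of outliers with nonzero score tends to $\rho_1$.

In the second, $(k+1)\rho^2<3/4$, so we may assume $(k+1)p<1$. Also
$$(1-kp)b^2=\frac{\rho_1^2-kp^2}{1-kp}<p,$$
which gives $b<1$. The matrix $S$ is diagonal. With probability tending to one, its top-$k$ eigenspace is spanned by $e_1,\dots,e_k$. The recall is then at most $kp+o(1)$.

It remains to check the hypotheses. Take $G=2/(\rho\sqrt\pi)$, so that $\zeta=2\sqrt\pi$. Since $\varsigma(-r_1z_0)>1/4$, the loss is smooth with $\beta=(1+16G^2)/4$ for every $r_1$. As $r_1\to\infty$ we have $R^*_{\rm in}\to0$, which gives both displayed inequalities.

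At $w^*$, the gradient discrepancy is $\pi\rho_1G>\zeta$. It is continuous near $w^*$, because the finitely many inputs avoid the decision boundary. The sublevel sets of the ID risk shrink to $w^*$ as $\gamma\downarrow R^*_{\rm in}$. So the discrepancy condition holds for some $\gamma>R^*_{\rm in}$. ∎

### A.2 Proof of Theorem 2: upper bound

The best $Z$-detector has risk $L$. Fix $A$ and put $a=a(A)$. We show that the learner of Section 3.2 has expected risk at most $\psi(A)+Cr(a)$. We may assume $N>D$, since otherwise $r(a)\ge1$. Let $\mathcal S$ be the ID sample, and let $f^*\in\mathcal F$ have risk zero. Almost surely $f^*\cap A\in\mathcal V$.

**Step 1: sets in $\mathcal V$ contain few inliers.** Draw $N'$ fresh points from $P$. Let $W$ be the largest number of them in one member of $\mathcal V$, and put $\tau_{\mathcal S}=\mathbb E[W\mid\mathcal S]$.

Condition on the pooled $n+N'$ points, and let $M$ be the number of traces of the sets $f\cap A$ on them. A trace of size $j$ lies entirely in the fresh part with probability at most $(N'/(n+N'))^j\le e^{-j\phi}$. So the conditional tail satisfies $\Pr(W\ge x)\le Me^{-x\phi}$, and $\mathbb EW\le(1+\mathbb E\log M)/\phi$.

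By Lemma 1 and $n+N'\le Ne^\phi$, we have $\mathbb E\log M\le D(1+\phi+\log(1+aN/D))$. Therefore
$$\mathbb E\tau_{\mathcal S}\lesssim\pi N\,r(a).\tag{1}$$
Every $B\in\mathcal V$ satisfies $N'P(B)\le\tau_{\mathcal S}$. Thus $\mathbb EP(B_1\cup B_2)\lesssim r(a)$.

**Step 2: each maximizer misses few sampled outliers.** Condition on $\mathcal S$. The set $f^*\cap A$ contains every outlier of the first subsample that lies in $A$. By maximality, the number of these that $B_1$ misses is at most the number of subsample inliers in $B_1$. Its conditional expectation is at most $\tau_{\mathcal S}$.

**Step 3: the two maximizers rarely miss the same point.** For $x\in A$, let $p(x)=\Pr(x\notin B_1\mid\mathcal S)$. For $i\ge1$, put
$$A_i=\{x\in A:2^{-i}<p(x)\le2^{1-i}\},\qquad y_i=N'\pi Q(A_i).$$
Attach to each wild point its hidden origin. Apply Lemma 1 to the sets $(A_i\setminus f)\times\{\text{outlier}\}$, $f\in\mathcal F$. With Step 2, this gives
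$$2^{-i}y_i\le N'\pi\,\mathbb E[Q(A_i\setminus B_1)\mid\mathcal S]\le2\tau_{\mathcal S}+CD\log(e+y_i/D).$$
Since $\log(e+x)\le1+3x^{1/3}$, we get $y_i\lesssim2^i\tau_{\mathcal S}+2^{3i/2}D$.

Given $\mathcal S$, the sets $B_1$ and $B_2$ are independent and identically distributed. Hence
$$\mathbb E[Q(A\setminus(B_1\cup B_2))\mid\mathcal S]=\int_Ap^2\,dQ\le\sum_i\frac{4^{1-i}y_i}{N'\pi}\lesssim\frac{\tau_{\mathcal S}+D}{\pi N}.$$
Take expectations and apply (1). ∎

### A.3 Proof of Theorem 2: lower bound

Assume $L>0$. For $K\ge1$, define
$$\omega(K)=\int\min\{dQ_Z,dP_Z/K\}=\min_A\Big[\psi(A)+\frac{a(A)}K\Big],$$
$$h(K)=\frac D{\pi N}\Big(1+\frac{\log(eK/\pi)}\phi\Big).$$
We first prove that, for every $K\ge1$,
$$\mathfrak M_Z\gtrsim\min\{\omega(K),h(K)\}.\tag{2}$$

**Step 1: parameters.** Let $q_0\ge2$ be the least integer with $K':=\pi(q_0^2-1)/(1-\pi)\ge K$. The value at $q_0=2$ is at most $3$, and consecutive values have ratio at most $8/3$. So $K'\le3K$, and $\omega(K')\ge\omega(K)/3$.

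Use Section 5.2 with $K'$ in place of $K$ and
$$q=q_0\lceil\sqrt{n/N}\rceil,\qquad t_P=-\eta/(1-\eta),\qquad t_Q=1.$$
Any mass $\varepsilon\le\omega(K')$ is available, by scaling the measure $\min\{Q_Z,P_Z/K'\}$. We have $R(f^*)=0$ and
$$b_P\le\frac{2\pi q_0^2\varepsilon}J,\qquad b_U=\frac{\pi q_0^2\varepsilon}J,\qquad t_U=\frac{q_0^{-2}-\eta}{1-\eta}\in[0,q_0^{-2}].$$

**Step 2: the lines are hidden.** We bound the quantity $I$ of Lemma 2. Its first term is at most $4\pi N\varepsilon/J$. If $m\ge n$, then $q=q_0$ and the second term vanishes. Otherwise $m=N$, and the second term is at most $(\pi N\varepsilon/J)\log(1+4n/N)$. In both cases
$$I\le10\pi N\varepsilon\phi/J.$$

Next, $q^2\ge1+n/N$ and $q^5\ge2eq_0^2\ge eK/\pi$. So $\log q\gtrsim\phi+\log(eK/\pi)$, and Lemma 2 applies whenever $\varepsilon\le c\,h(K)$.

Since $K'\ge1$, we have $R(\hat f)\ge(\varepsilon/J)\sum_j\mathrm{err}_j$. The risk averaged over the planted lines is therefore at least $\varepsilon/2$. This proves (2).

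**Step 3: choosing $K$.** If $L=\omega(1)\le h(1)$, then (2) gives $\mathfrak M_Z\gtrsim L$.

Otherwise, by continuity, some $K$ satisfies $\omega(K)=h(K)$. The minimizing event $A$ has $\psi(A)\le h(K)$ and $a(A)\le Kh(K)$. With $x=K/\pi\ge2$,
$$a(A)N/D\le x\big(1+\log(ex)/\phi\big)\le2x^2.$$
Since $\log(e+2x^2)\le2\log(ex)$, we get $r(a(A))\le2h(K)$. Thus $\psi(A)+r(a(A))\le3h(K)\lesssim\mathfrak M_Z$. ∎

### A.4 Proof of Theorem 3

Every $A$ has $\psi(A)\ge L/2$ or $a(A)\ge L/2$. So Theorem 2 gives $\mathfrak M_Z\gtrsim\min\{L,r(L)\}$. If $r(L)\ge L$, then $\Gamma\lesssim1$.

Otherwise $y=LN/D$ exceeds $1/\pi$, and
$$\Gamma\lesssim\frac{\min\{L,r(1)\}}{r(L)}\le\min\Big\{\pi y,\ 1+\frac H{\log(e+y)}\Big\}.$$
This is at most $1+H/\log(1/\pi)$. Splitting at $y=\sqrt{2+H}$ shows that it is also $O(1+H/\log(2+H))$. The smaller of these two bounds has the claimed order.

For sharpness, take a binary $Z$ with $Q_Z(1)=1$ and $P_Z(1)=L$. Let $n=m=\lceil D(2+H)/(\pi L)\rceil$. Theorem 2 gives
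$$\mathfrak M_\varnothing\gtrsim L,\qquad\mathfrak M_Z\lesssim L\min\Big\{1,\frac{\log((2+H)/\pi)}{2+H}\Big\},$$
as required.

Finally, if $n\ge m^2$, then $r(a)\asymp D/(\pi m)$ for all $a\in[0,1]$. Hence $\Gamma\lesssim1$. ∎

### A.5 Proof of Theorem 4

**Upper bound.** Put $\delta=\tilde D/N$, and let $f^*$ minimize $R$ over $\mathcal F$. Hats on $P$ and $U$ denote empirical measures. We use the relative VC inequality (Boucheron et al., 2005, Theorem 5.1). With probability at least $1-C/N$,
$$|\hat\lambda(B)-\lambda(B)|\lesssim\sqrt{\lambda(B)\delta}+\delta$$
for $\lambda\in\{P,U\}$ and all sets $B$ of the form $f$, $f\setminus f^*$ or $f^*\setminus f$ with $f\in\mathcal F$.

Let $\hat f\in\mathcal F$ maximize $\hat Uf-\hat Pf$ subject to $\hat Pf\le C_1(\kappa+\delta)$. For a large constant $C_1$, the set $f^*$ is feasible on the event above, and $P\hat f\lesssim\kappa+\delta$.

Put $x=R(\hat f)-R(f^*)$. Then $Q(\hat f\triangle f^*)\le x+2\kappa$. So both $P$ and $U$ give $\hat f\triangle f^*$ mass $O(\kappa+\delta+\pi x)$. Hence
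$$\pi x=(U-P)(f^*-\hat f)\lesssim\sqrt{(\kappa+\delta+\pi x)\delta}+\delta,$$
which gives $\pi x\lesssim\sqrt{\kappa\delta}+\delta$. The failure event adds $O(1/N)$. The best $Z$-detector gives the bound $L$.

**Lower bound.** Theorem 2 gives $\min\{L,D/(\pi N)\}$, which suffices if $\kappa N<J$. Assume $\kappa N\ge J$, and put
$$x=\min\{L,\ c_1\pi^{-1}\sqrt{\kappa J/N}\},\qquad 4c_1^2=c_0\log2,$$
with $c_0$ from Lemma 2.

Use Section 5.2 with $K=1$ and $t_Q=t$. If $m\le n$, take $t_P=0$, so that $t_U=\pi t$. Otherwise take $t_P=-\pi t/(1-\pi)$, so that $t_U=0$. In both cases
$$I\le4N\pi^2t^2q^2\varepsilon/J,\qquad R(f^*)\le\varepsilon[\eta+(1-t)(1-\eta)].$$
Choose the remaining parameters as follows.

- If $x\le4\kappa$, take $q=2$, $\varepsilon=\kappa$ and $t=x/(12\kappa)$. Then $t_P\ge-1/3$, so $t_P$ is admissible.
- If $x>4\kappa$, take $q=\lfloor\sqrt{x/\kappa}\rfloor$, $\varepsilon=\kappa q^2\in[x/4,x]$ and $t=1$. Then $q^2\le x/\kappa\le1/\pi$, so $t_P$ is again admissible.

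Each choice gives $\varepsilon\le L$, $R(f^*)\le\kappa$, $\varepsilon t\ge x/12$ and $I\le4c_1^2\le c_0\log q$.

The points "in" and "out" contribute nonnegatively to the excess risk. Since $\mu_B-\mu=(1-\eta)(\mu_B-\mu_{B^c})$,
$$R(\hat f)-R(f^*)\ge\frac\varepsilon J(t_Q-t_P)(1-\eta)\sum_j\mathrm{err}_j.$$
By Lemma 2, the expectation is at least $3\varepsilon t/8\ge x/32$. ∎

## Appendix B. Necessary Lemmas

**Lemma 1.** *Let $\mathcal B$ be a class of subsets of a set $E$, with VC dimension at most $D$. Draw $s$ independent points from a law $\lambda$. Let $M$ be the number of traces of $\mathcal B$ on them, and $\#B$ the number of them in $B$. Then*
$$\mathbb E\log M\le D\log\big(e(1+s\lambda(E)/D)\big),$$
$$\mathbb E\sup_{B\in\mathcal B}\,[s\lambda(B)-2\#B]\lesssim D\log(e+s\lambda(E)/D).$$

*Proof.* Sauer's lemma gives $M\le(e(1+\#E/D))^D$. Jensen's inequality gives the first claim.

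For the second, introduce an independent sample with counts $\#'B$. The left side is at most
$$\mathbb E\sup_B\big[\tfrac32(\#'B-\#B)-\tfrac12(\#'B+\#B)\big].$$
Condition on both samples and swap each pair of points independently with probability $1/2$. For a fixed trace, the bracket $X$ satisfies $\mathbb Ee^{4X/9}\le1$, because $\cosh(2/3)\le e^{2/9}$. The expected maximum is therefore at most $9/4$ times the logarithm of the number of traces on the $2s$ points. Apply the first claim. ∎

For the instance of Section 5.2, let $\hat f_j$ be the restriction of $\hat f$ to block $j$, averaged over $z\sim\nu/\varepsilon$. Put
$$\mathrm{err}_j=\mu_{B_j}(1-\hat f_j)+\mu_{B_j^c}(\hat f_j).$$

**Lemma 2.** *Let $c_0=1/(32\cdot24^2)$. Suppose $t_U\in[0,1]$ and*
$$I:=nb_Pt_P^2/\eta+mb_Ut_U\log(1+t_U/\eta)\le c_0\log q.$$
*Then every learner has $\mathbb E\,\mathrm{err}_j\ge1/2$ for each $j$, where the expectation includes the random lines.*

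*Proof.* **Step 1: conditioning.** Write $B=B_j$. Generate each wild point of block $j$ from $\mu_B$ with probability $t_U$, calling it *planted*, and from $\mu$ otherwise.

Condition on the other lines, the learner's randomness, all $z$-values, labels and block memberships, and all data outside block $j$. Also condition on the number $s$ of planted points in block $j$. These are jointly independent of $B$.

Let $n_0$ and $m_0$ be the numbers of ID and wild points in the block. The planted positions form a uniform $s$-subset $\mathcal T$ of the $m_0$ wild positions.

Append one test point drawn from $\mu_B$. Let $\mathbb P_1$ be the joint law of these $n_0+m_0+1$ grid points, averaged over $B$ and $\mathcal T$. Let $\mathbb P_0$ make them independent with law $\mu$.

**Step 2: second moment.** Take independent copies $B',\mathcal T'$, and put $Y=\mu(B\cap B')/\eta^2\in[0,1/\eta]$. Multiplying likelihood ratios coordinate by coordinate gives
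$$1+\chi^2(\mathbb P_1\|\mathbb P_0)=\mathbb E[Yg(Y)],\qquad g(y)=(1-t_P^2+t_P^2y)^{n_0}\,\mathbb E\,y^{|\mathcal T\cap\mathcal T'|}.$$
The polynomial $g$ has nonnegative coefficients and $g(0)\le g(1)=1$. By convexity,
$$g(Y)\le1+\eta Y(g(1/\eta)-1).$$

Every point lies on a fraction $\eta$ of the lines, so $\mathbb EY=1$. Also $\eta Y=|B\cap B'|/q\le1/q$ unless $B=B'$, which has probability $q^{-3}$. Hence $\mathbb E(\eta Y)^2\le2q^{-3}$, and
$$\chi^2\le\frac2q\big(g(1/\eta)-1\big).\tag{3}$$

**Step 3: bounding $g(1/\eta)$.** A fixed set of $i$ positions lies in $\mathcal T'$ with probability at most $(s/m_0)^i$. Expanding $(1+1/\eta)^{|\mathcal T\cap\mathcal T'|}$ over subsets of $\mathcal T$ gives
$$\log g(1/\eta)\le n_0t_P^2/\eta+s\log\big(1+s/(m_0\eta)\big),$$
with the convention $0/0=0$.

By Markov's inequality, with probability at least $7/8$,
$$n_0\le24nb_P,\qquad s\le24mb_Ut_U,\qquad s/m_0\le24t_U.$$
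On this event, $\log g(1/\eta)\le24^2I\le(\log q)/32$. So $g(1/\eta)-1\le(q-1)/32$. By (3), $\chi^2\le1/16$, and the total variation distance between $\mathbb P_1$ and $\mathbb P_0$ is at most $1/8$.

**Step 4: conclusion.** The statistic $\hat f_j(\text{test point})-\mu(\hat f_j)$ lies in $[-1,1]$ and has mean zero under $\mathbb P_0$. On the event of Step 3, its mean under $\mathbb P_1$ is therefore at most $1/4$. Removing the conditioning,
$$(1-\eta)(1-\mathbb E\,\mathrm{err}_j)=\mathbb E(\mu_B-\mu)(\hat f_j)\le\tfrac14+\tfrac18.$$
Since $1-\eta\ge3/4$, the lemma follows. ∎
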